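# A Complete Classification of the Variable-Substitution Neural Networks for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhang obtained recurrent neural networks for quadratic programming by substituting the optimality conditions into the equations of an older network, and asked how many models this procedure can yield. We answer the question for substitutions in arbitrary positions, nested to arbitrary depth. A network is counted if, for some constant scaling factors, its state converges to a Karush-Kuhn-Tucker point on every solvable convex quadratic program. This happens exactly when the decay terms are left intact, only one primal activation occurs, and each group of multipliers is linked to the primal variable by a substitution. Infinitely many networks qualify, and for an explicit range of scaling factors they converge from every initial point. A network with two different primal activations fails on some strictly convex problem, whatever its scaling factors. If no expression may be substituted directly into itself, exactly nine models remain.

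**Keywords:** Recurrent neural network, Quadratic programming, Variable substitution, Stability analysis, Periodic orbit.

## 1 Introduction

We study networks for the convex quadratic programming (QP) problem

$$\begin{array}{ll}\text{minimize}&\frac12x^TQx+p^Tx\\ \text{subject to}&Ax=b,\ Cx\le d,\ x\in\Omega.\end{array}\tag{1}$$

Here $Q\in\Re^{n\times n}$ is symmetric positive semidefinite, $A$ has $r$ rows, $C$ has $m$ rows, and $\Omega$ is a nonempty closed box, possibly unbounded. Linear programming (LP) is the case $Q=0$. Let $\mathcal P_\Omega$ be the projection onto $\Omega$, and define

$$\begin{aligned}f(x,y,z)&=\mathcal P_\Omega\big((I-Q)x-C^Ty+A^Tz-p\big),\\ g(y,x)&=(y+Cx-d)^+,\qquad h(z,x)=z-Ax+b.\end{aligned}$$

With scaling factors $\alpha,\beta,\gamma>0$, the network of Xia [2] reads

$$\dot x=\alpha\big(f(x,y,z)-x\big),\qquad \dot y=\beta\big(g(y,x)-y\big),\qquad \dot z=-\gamma(Ax-b).\tag{2}$$

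It can oscillate forever on an LP problem. Gao's network [3] removes this defect by using $g(y,x)$ and $h(z,x)$ in place of $y$ and $z$ in the first equation. Hu and Zhang [1,4] recognized variable substitution as a design principle and found two further models with it. The one in [1] is

$$\tilde x=f(x,g(y,x),z),\quad \dot x=\alpha(\tilde x-x),\quad \dot y=\beta\big(g(y,x)-y\big),\quad \dot z=-\gamma(A\tilde x-b),\tag{3}$$

with $\alpha=\gamma=2\beta$. These models need no matrix inverse and no parameter that depends on the data. The paper [1] ends by asking how many there are.

Each substitution creates new occurrences of the variables, which can be substituted in turn. There are therefore infinitely many candidates, including multistage predictor-corrector schemes and repeated Gauss-Seidel sweeps. The later work known to us treats individual models, for example for variational inequalities [5] or for augmented Lagrangian flows [6,7]. We know of no classification. Linearization alone does not settle the matter. For example, if $T$ is the projected gradient map, then $\dot x=T^3x-x$ converges on every solvable unconstrained problem, since $(1-q)^3<1$ for $q>0$.

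In this paper we decide every candidate. Section 2 states the criterion, Section 3 proves that it is sufficient, and Section 4 constructs a counterexample for every other network and every choice of scaling factors.

The sufficiency proof is a passivity argument with a dynamic multiplier, in the tradition of [8]. Velocity-based Lyapunov functions and passivity have been applied to primal-dual dynamics in [9,10], and the augmented Lagrangian term in our function comes from [1,3]. The main counterexample borrows the general idea of running a feedforward circuit inside a symmetric network, which is known for Hopfield nets [11]. Here the matrix must also be positive definite, and one construction must serve all nested expressions of depth at least three.

The norm $\|\cdot\|$ is Euclidean. We write $u=(x,y,z)$ and $\mathcal U=\Omega\times\Re_+^m\times\Re^r$. Problem (1) is *solvable* if it has an optimal solution.

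## 2 Formulation of the Models

The Karush-Kuhn-Tucker (KKT) points of (1) are the solutions of

$$x=f(x,y,z),\qquad y=g(y,x),\qquad z=h(z,x).$$

The expressions that these identities allow us to substitute for $x$, $y$ and $z$ are the *terms* generated by the rules

$$X::=x\mid f(X,Y,Z),\qquad Y::=y\mid g(Y,X),\qquad Z::=z\mid h(Z,X).$$

As in [1], the product $(I-Q)x$ contains one occurrence of $x$. An $x$-term other than $x$ itself is a *primal activation*, or simply an *activation*. Every $y$-term has the form $g(\cdots g(g(y,U_1),U_2)\cdots,U_\ell)$ with $x$-terms $U_i$. We say that it *reads* the list $U_1,\dots,U_\ell$, and we use the same language for $z$-terms.

A *substitution network* is a system

$$\dot x=\alpha(X_1-X_0),\qquad \dot y=\beta(Y_1-Y_0),\qquad \dot z=\gamma(Z_1-z),\tag{4}$$

where $X_0,X_1,Y_0,Y_1,Z_1$ are terms of the indicated kinds and $X_1,Y_1,Z_1$ are not bare variables. Every finite sequence of substitutions in the right-hand side of (2) gives such a system. Its vector field is globally Lipschitz and vanishes at all KKT points.

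We call the network *valid* if there are $\alpha,\beta,\gamma>0$ such that, for every solvable problem (1), every trajectory starting in $\mathcal U$ converges to a KKT point.

**Theorem 1.** *A substitution network is valid if and only if the following conditions hold.*

- **(C1)** *$X_0=x$ and $Y_0=y$.*
- **(C2)** *No activation other than $\tilde x:=X_1$ occurs in it, even as a subterm. Thus $\tilde x=f(x,Y,Z)$, where $Y$ and $Z$ read only $x$, say $k$ and $k'$ times.*
- **(C3)** *If $Y_1$ and $Z_1$ read $\tilde x$ exactly $j$ and $j'$ times, then $k+j\ge1$ and $k'+j'\ge1$.*

*If (C1) or (C2) fails, then for every $\alpha,\beta,\gamma>0$ there is a counterexample with positive definite $Q$.*

For Gao's network $(k,j,k',j')=(1,0,1,0)$, and for (3) it is $(1,0,0,1)$. Network (2) violates (C3).

**Corollary 1.**

1. *There are infinitely many valid networks.*
2. *Among the networks in which the first argument of every $f$, $g$ and $h$ is a bare variable, exactly nine are valid.*
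3. *Let $T_x,T_y,T_z$ update one block of $u$ by $f,g,h$, respectively, and let $T$ be any finite composition in which all three occur. Then $\dot u=\operatorname{diag}(\alpha I,\beta I,\gamma I)(Tu-u)$ is valid exactly when $T_x$ occurs once.*

*Proof.* For part 1, note that $k$ and $k'$ are unrestricted. In part 2 every list has at most one entry, although the nesting depth is still unbounded. So each of $(k,j)$ and $(k',j')$ must be $(1,0)$, $(0,1)$ or $(1,1)$. In part 3, two occurrences of $T_x$ violate (C2). With one occurrence, $k+j$ and $k'+j'$ count the occurrences of $T_y$ and $T_z$. ∎

## 3 Stability Analysis

In this section (C1)–(C3) hold. Let $\ell,\ell'\ge1$ be the lengths of the lists read by $Y_1,Z_1$. We rescale time so that $\alpha=1$, and assume

$$8\ell^2j\beta\le1.\tag{5}$$

The set $\mathcal U$ is forward invariant. Until the last step we consider only trajectories in $\mathcal U$. All signals are locally Lipschitz in time, and differential inequalities are meant almost everywhere.

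We begin with one inequality constraint. Let the scalars $\rho$ and $y\ge0$ be its component of $Cx-d$ and its multiplier, and put $v=\dot\rho$. Reading $x$ adds $\rho$ before taking the positive part. Reading $\tilde x=x+\dot x$ adds $\rho+v$. If $\tilde x$ occurs $j_i$ times among the last $i$ entries read by $Y_1$, then

$$Y=(y+k\rho)^+,\qquad \dot y=\beta(G-y),\qquad G=\max\Big\{y+\ell\rho+jv,\ \max_{0\le i<\ell}(i\rho+j_iv)\Big\}.\tag{6}$$

At $v=0$ the value of $G$ is $G_0=(y+\ell\rho)^+$. Put

$$\mu=G_0-y=\max(\ell\rho,-y),\qquad \nu=\mu-\ell\rho\ge0,\qquad \kappa=\beta j/\ell,$$

and define

$$B(\rho,y)=\frac\beta\ell\Big(\frac{\mu^2}2+y\nu\Big)+\frac{\varepsilon}{\beta\ell}\Big(\frac{y^2}2-\kappa y\mu-\frac{\kappa\mu^2}2\Big).\tag{7}$$

**Lemma 1.** *For all sufficiently small $\varepsilon>0$, the function $B-\beta y\nu/\ell$ is a positive definite quadratic form in $(\mu,y)$, and*

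$$\dot B\le\dot yv+\varepsilon y\rho-\frac{\varepsilon\kappa}{2\ell}\mu^2.$$

*Proof.* Positive definiteness follows from the determinant of the form. Put $\Delta=G-G_0$, so that $\dot y=\beta(\mu+\Delta)$. We claim that

$$0\le\Delta v,\qquad \Delta^2\le j\Delta v,\qquad \nu G\le\ell\Delta v,\qquad G_0(\Delta-jv)\le\ell j\Delta v.\tag{8}$$

The first two inequalities hold because $G$ is nondecreasing and $j$-Lipschitz in $v$.

For the third, let $\nu>0$, so that $G=\Delta$. If $v\le\nu/\ell$, then both $\rho$ and $\rho+v$ are at most $-y/\ell$, and hence $G=0$. Otherwise $\nu<\ell v$.

For the fourth, the left side is positive only if $G_0>0$, $v<0$ and $\Delta\ne jv$. Then the first entry of the maximum in (6) is not active, so $G\le(\ell-1)\rho^+\le(1-1/\ell)G_0$. Thus $G_0\le\ell|\Delta|$, while $\Delta-jv\le j|v|$. This proves (8).

The first summand of (7) equals $\Pi=\beta(G_0^2-y^2)/(2\ell)-\beta y\rho$. Its partial derivatives are $\Pi_\rho=\beta\mu$ and $\Pi_y=\beta\nu/\ell$. By (5), either $\beta\le1/2$ or $j=0$, and in the latter case $\Delta=0$. So (8) gives

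$$\dot yv-\dot\Pi=\beta\Delta v-\frac{\beta^2}\ell\nu(G-y)\ge\frac\beta2\Delta v+\frac{\beta^2}\ell y\nu.\tag{9}$$

Since $y\mu+\mu^2/2=(G_0^2-y^2)/2$, the derivative of the second summand is

$$\varepsilon y\rho+\frac\varepsilon\ell\big[y\nu+G_0(\Delta-jv)-(1+\kappa)\mu\Delta-\kappa\mu^2\big].$$

If $j=0$, the bracket equals $y\nu$. If $j\ge1$, then (8) and Young's inequality bound it by $y\nu+c\Delta v-\kappa\mu^2/2$, with $c$ independent of $\varepsilon$. For small $\varepsilon$, (9) absorbs the positive terms. ∎

When $k\ge1$, the primal neurons see $Y$ rather than $y$. A rapid oscillation of $\rho$ may then raise $y$ while $Y$ stays zero, so $B$ must be modified near the line $y+k\rho=0$.

**Lemma 2.** *For all sufficiently small $\varepsilon>0$ there are $c>0$ and a locally Lipschitz function $S(\rho,y)$ on $\{y\ge0\}$, positively homogeneous of degree two, with the following properties.*

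1. *$S\ge cY^2$, and $S(\rho,0)=0$ for $\rho\le0$.*
2. *$S=B$ near every point $(0,y)$ with $y>0$.*
3. *$\dot S\le\dot Yv+\varepsilon Y\rho-c\,[\min(Y,-\rho)]^2$.*

*Proof.* If $k=0$, then $j\ge1$ and $Y=y$, so $S=B$ works by Lemma 1. Let $k\ge1$. Wherever $Y>0$, Lemma 1 gives

$$\dot B\le\dot Yv+\varepsilon Y\rho-kv^2-\varepsilon k\rho^2.\tag{10}$$

Consider the sector $-y/k\le\rho\le0$, with coordinates $0\le Y\le y$. For $Y>0$, substitute $k\rho=Y-y$ and $kv=\dot Y-\dot y$ in (6) and solve for $\dot y$:

$$\dot y=\beta\max\Big\{\frac{\ell(Y-y)+j\dot Y}{k+\beta j},\ \max_{0\le i<\ell}\frac{i(Y-y)-ky+j_i\dot Y}{k+\beta j_i}\Big\}.$$

Let $-\varphi(Y,y)$ be the value of this expression at $\dot Y=0$. Then $\dot y=-\varphi+\theta\dot Y$ for some $\theta\in[0,\beta j/k]$. Define $\Phi(Y,y)=\int_0^Y\varphi(s,y)\,ds$, which is continuously differentiable for $y>0$. All denominators above lie in $[k,2k]$, so

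$$\varphi\ge\frac{\beta(y-Y)}{2k},\qquad \frac{\beta Y}{2k}\le\Phi_y\le2\beta\ell Y,\qquad \Phi\ge\frac{\beta Yy}{4k}.\tag{11}$$

Suppose first that $(1-\frac1{4\ell})y\le Y\le y$ and $y>0$. Then $\nu=0$ and $\Pi\le\beta y^2/(32k^2)$, whereas $\Phi/k\ge3\beta y^2/(16k^2)$. Hence $B<\Phi/k$ there for small $\varepsilon$.

Suppose next that $0<Y\le(1-\frac1{4\ell})y$. By (5) and (11), we have $\theta\le1/2$, $\varphi\ge\beta y/(8k\ell)$ and $\theta\Phi_y/4\le\beta y/(16k\ell)$. Therefore

$$\begin{aligned}k\dot Yv-\dot\Phi&=(1-\theta)\dot Y^2+\Phi_y\varphi-\theta\Phi_y\dot Y\\ &\ge(1-2\theta)\dot Y^2+\Phi_y\Big(\varphi-\frac{\theta\Phi_y}4\Big)\ge\frac{\beta^2Yy}{32k^2\ell}.\end{aligned}\tag{12}$$

Now set

$$S=\begin{cases}B,&\rho\ge0,\\ \min(B,\Phi/k),&-y/k\le\rho\le0,\\ 0,&\rho\le-y/k.\end{cases}$$

The pieces agree on their common boundaries. Properties 1 and 2 follow from Lemma 1, (11) and the comparison of $B$ with $\Phi/k$.

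At almost every time, $\dot S$ is the derivative of an active piece. Where $Y>0$ and $S=B$, property 3 follows from (10). Where $Y>0$ and $S=\Phi/k$, it follows from (12) for small $\varepsilon$, because $Y|\rho|\le Yy/k$ and $Y^2\le Yy$. At almost every time with $Y=0$, both sides vanish. ∎

**Theorem 2.** *Suppose that (C1)–(C3) hold, that $8\ell^2j\beta\le\alpha$, and that (1) is solvable. Then every KKT point is stable in the sense of Lyapunov, and the trajectory from every initial point in $\Re^{n+m+r}$ converges to a KKT point.*

*Proof.* **Step 1: a Lyapunov function on $\mathcal U$.** Fix a KKT point $u^*$ and a small $\varepsilon<1$. Stars denote values at $u^*$. Returning to vectors, put

$$\rho=Cx-d,\quad \sigma=Ax-b,\quad F=Qx+p+C^TY-A^TZ,\quad w=-F-\dot x.$$

Since $\tilde x=\mathcal P_\Omega(x-F)$, the vector $w$ is normal to $\Omega$ at $\tilde x$. Hence

$$w^T\dot x\ge0,\qquad w^T(x-x^*)\ge-w^T\dot x,\qquad w^T\ddot x=-w^T\dot x.$$

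The last identity holds because $s\mapsto w(t)^T\tilde x(s)$ is maximal at $s=t$. Also $(F^*)^T(x-x^*)\ge0$. For

$$V_x=\tfrac12\|\dot x\|^2+w^T\dot x+\tfrac\varepsilon2\|x-x^*\|^2$$

we thus obtain

$$\begin{aligned}\dot V_x+(1-\varepsilon)w^T\dot x&\le-\dot F^T\dot x-\varepsilon(F-F^*)^T(x-x^*)\\ &\le-\dot Y^T\dot\rho-\varepsilon(Y-y^*)^T\rho+\dot Z^T\dot\sigma+\varepsilon(Z-z^*)^T\sigma.\end{aligned}\tag{13}$$

The second line uses the semidefiniteness of $Q$ and $(Y-y^*)^T\rho^*\le0$.

For the inequality constraints define

$$V_y=\sum_i\Big[S(\rho_i,y_i)-\frac{\varepsilon y_i^*}{\beta\ell}\Big(y_i-\beta j\rho_i-\frac{y_i^*}2\Big)\Big].$$

By (6), $\frac d{dt}(y_i-\beta j\rho_i)\ge\beta\ell\rho_i$. So Lemma 2 gives

$$\dot V_y\le\dot Y^T\dot\rho+\varepsilon(Y-y^*)^T\rho-c\|\min(Y,-\rho)\|^2.\tag{14}$$

For the equality constraints put $\hat z=z+\gamma j'\sigma$ and $k''=k'+\gamma j'>0$. Then $\dot{\hat z}=-\gamma\ell'\sigma$ and $Z=\hat z-k''\sigma$. The function $V_z=\frac{\gamma\ell'}2\|\sigma\|^2+\frac\varepsilon{2\gamma\ell'}\|\hat z-z^*\|^2$ satisfies

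$$\dot V_z=-\dot Z^T\dot\sigma-\varepsilon(Z-z^*)^T\sigma-k''\big(\|\dot\sigma\|^2+\varepsilon\|\sigma\|^2\big).\tag{15}$$

Let $V=V_x+V_y+V_z$, which is a function of the state. Adding (13)–(15) gives, for some $c_1>0$,

$$\dot V\le-c_1\big(w^T\dot x+\|\min(Y,-\rho)\|^2+\|\sigma\|^2\big).\tag{16}$$

Since $|Y_i-y_i|\le k|\rho_i|$, we have $V\ge c_2\|u\|^2-c_3$ on $\mathcal U$ with $c_2>0$. On $\mathcal U\cap\{\|u\|\le R\}$, the Lipschitz constant of $V$ is $O(1+R)$.

**Step 2: every trajectory in $\mathcal U$ accumulates at a KKT point.** The trajectory is bounded. By the LaSalle principle and (16), on its limit set we have $w^T\dot x=0$, $\sigma=0$, $\rho\le0$ and $Y_i\rho_i=0$ for all $i$. Along a trajectory in that set, $Y_i>0$ implies that $\rho_i$ is at its maximum, so $Y^T\dot\rho=0$. Consequently

$$\|\dot x\|^2=-F^T\dot x=-\frac d{dt}\big(\tfrac12x^TQx+p^Tx\big).$$

By the LaSalle principle again, the limit set contains a trajectory with $\dot x\equiv0$. On it, $z$ and $\rho\le0$ are constant and $\dot y=\beta\max(\ell\rho,-y)$. It therefore tends to a point with $y^T\rho=0$. At this point $Y=y$, $Z=z$ and $\tilde x=x$, so it is a KKT point.

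**Step 3: a local Lyapunov function.** Put $V_1=V+\sum_{i:\rho_i^*<0}y_i^2$. If $y_i^*>0$, then near $u^*$ the $i$th summand of $V_y$ is the positive definite form of Lemma 1, evaluated at $(\ell\rho_i,y_i-y_i^*)$. If $y_i^*=0$, that summand is at least $cY_i^2$. Hence $V_1(u^*)=0$, and $V_1\ge c_4\|u-u^*\|^2$ near $u^*$ in $\mathcal U$, with $c_4>0$.

If $\rho_i^*<0$, then $\rho_i$ and $\rho_i+\dot\rho_i$ are negative near $u^*$, so $\dot y_i\le0$. Thus $V_1$ is nonincreasing near $u^*$.

**Step 4: arbitrary initial points.** Write (4) as $\dot u=\mathcal N(u)$, and let $\bar u(t)$ be the projection of $u(t)$ onto $\mathcal U$. By (C1), each coordinate of $u-\bar u$ tends to zero monotonically and exponentially. Since $\mathcal N$ is Lipschitz,

$$\dot{\bar u}=\mathcal N(\bar u)+e(t),\qquad \int_0^\infty\|e\|\,dt\le c_5\|u(0)-\bar u(0)\|.$$

Compare $\bar u$ over a short interval with the trajectory issuing from $\bar u(t)$. Both lie in $\mathcal U$, so $\frac d{dt}V(\bar u)\le c_6(1+\|\bar u\|)\|e\|$. By Gronwall's inequality, $u$ is bounded. Its limit set is invariant and lies in $\mathcal U$, so by Step 2 it contains a KKT point.

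The same comparison gives $V_1(\bar u(t))\le V_1(\bar u(0))+c_7\|u(0)-\bar u(0)\|$ as long as $\bar u$ stays near $u^*$. So every KKT point is Lyapunov stable in the whole space. A trajectory that accumulates at a stable equilibrium converges to it. ∎

When $j=0$ there is no restriction on the scaling factors. In particular, on problem (1), network (3) converges also when $x(0)\notin\Omega$. This possibility was suggested by a simulation in [1].

## 4 Nonconvergent Examples

We now prove the necessity part of Theorem 1. Fix a substitution network and arbitrary $\alpha,\beta,\gamma>0$. Auxiliary symbols are local to each example.

The *inputs* of an activation $X=f(U_0,Y,Z)$ are $U_0$ and the entries of the lists $I_1(X)$ and $I_2(X)$ read by $Z$ and $Y$. The variable $x$ has *depth* zero, and the depth of an activation is one more than the largest depth of its inputs. Let $D$ be the largest depth in the network. Let $R_1,R_2$ be the lists read by $Z_1,Y_1$, and put $\gamma_1=\gamma$, $\gamma_2=\beta$. Sums over lists count repetitions.

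Under (C1), it is convenient to treat both groups of multipliers as linear. With $\lambda\in\{1,2\}$, consider the system

$$\begin{gathered}X=\mathcal P_\Omega\Big((I-Q)U_0-p+\sum_\lambda A_\lambda^T\Big[z_\lambda-\sum_{U\in I_\lambda(X)}(A_\lambda U-b_\lambda)\Big]\Big),\\ \dot x=\alpha(X_1-x),\qquad \dot z_\lambda=-\gamma_\lambda\sum_{U\in R_\lambda}(A_\lambda U-b_\lambda).\end{gathered}\tag{17}$$

Every activation of depth $D$ is then $X_1$ or belongs to $R_1$ or $R_2$.

**Lemma 3.** *Assume (C1). Every bounded solution of (17) with $x(0)\in\Omega$ becomes, after translating $z_2$ and appending zero coordinates, a trajectory in $\mathcal U$ of (4) for a solvable problem (1). Positive definiteness of $Q$ is preserved.*

*Proof.* Take $A=A_1$, $b=b_1$, $C=-A_2$, $d=-b_2$, $z=z_1$ and $y=z_2+y^0$, and add $A_2^Ty^0$ to $p$. All terms are bounded along the solution. If the entries of $y^0$ are large, all $y$-terms are therefore positive, and (4) coincides with (17).

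Intersect $\Omega$ with a cube whose interior contains the values of all $x$-terms. Relax the constraints to $Ax+s^1-s^2=b$ and $Cx-s^3\le d$, where each new scalar variable $s\ge0$ has cost $s^2/2+Ms$. This problem is solvable. Let $M$ exceed the absolute values of all entries of the multiplier terms along the solution. Then the new coordinates vanish in every activation, so they stay zero. ∎

**Example 1 (failure of (C1) or (C3)).** Take $\Omega=[0,1]$, $Q=p=d=1$ and $A=C=b=0$, with $x(0)=y(0)=1$. Every KKT point has $x=y=0$. All activations vanish, and so do all $y$-terms other than $y$. Thus $x\equiv1$ if $X_0\ne x$, and $y\equiv1$ if $Y_0\ne y$. From now on we assume (C1).

Suppose that (C2) holds and $k=j=0$. In (17) take $\Omega=\Re$, $A_2=1$ and all other data zero. Then $\dot x=\alpha z_2$ and $\dot z_2=-\beta\ell x$, which has nonconstant periodic solutions. The case $k'=j'=0$ is symmetric.

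The remaining examples treat the failure of (C2), according to the value of $D$.

**Example 2 ($D=1$).** We drive a slow oscillator by two neurons that vanish in $X_1$ but not in a second activation.

Each activation is determined by the two lengths $|I_\lambda(X)|$, and some activation other than $X_1$ belongs to $R_1$ or $R_2$. Choose $a_1,a_2\in(0,1]$ so that

$$\delta_X=\sum_\lambda a_\lambda\big(|I_\lambda(X_1)|-|I_\lambda(X)|\big)$$

is nonzero for one such $X$. Put $\Gamma_\lambda=\gamma_\lambda|R_\lambda|$ and $\Gamma=\Gamma_1+\Gamma_2$. Fix $\theta>0$ with $2\theta<|\delta_X|\sqrt{\alpha/\Gamma}$ for this $X$.

The primal variables are $(\xi,\chi,s_+,s_-)\in\Re^2\times\Re_+^2$. For small $\varepsilon>0$, take

$$A_\lambda=\big(\varepsilon,\ \varepsilon a_\lambda,\ \varepsilon^{1/4}a_\lambda,\ -\varepsilon^{1/4}a_\lambda\big),\qquad b_\lambda=0,\qquad p=\theta\varepsilon^{5/4}(0,0,1,1)^T,$$

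$$Q_{\xi\xi}=q\varepsilon^{3/2},\qquad Q_{\chi\chi}=\varepsilon^{-1},\qquad Q_{s_\pm\chi}=Q_{\chi s_\pm}=\pm\varepsilon^{-7/4}(1+\varepsilon\theta/2).$$

The other off-diagonal entries of $Q$ are zero. The last two diagonal entries are so large that $Q$ is positive definite when $q>0$. The parameter $q$ ranges over a fixed interval $[0,q_1]$.

We look for a solution with $s_\pm\equiv0$. Let

$$\zeta=\sum_\lambda a_\lambda\big(z_\lambda-|I_\lambda(X_1)|A_\lambda x\big),\qquad e=\zeta-\chi/\varepsilon^2.$$

Use the linear coordinates $\xi$, $e$, $z=z_1+z_2$ and $w=z_1/\Gamma_1-z_2/\Gamma_2$. Start from

$$\xi=0,\qquad z=1,\qquad |w|\le\varepsilon^{1/4},\qquad |e|\le\varepsilon^{3/2}.$$

As long as these coordinates are bounded, $s_\pm=0$ and $|e|\le\varepsilon^{3/2}$, substitution in (17) gives, for every activation $X$,

$$X_\xi=\xi+O(\varepsilon),\qquad X_\chi=O(\varepsilon^2),\qquad X_{s_\pm}=\varepsilon^{5/4}\big(\pm(\delta_X\xi-\theta\zeta/2)-\theta+o(1)\big)^+.$$

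Since $\delta_{X_1}=0$, the states $s_\pm$ stay exactly zero while $|\zeta|\le3/2$. In this region,

$$\begin{aligned}\dot\xi&=\alpha\varepsilon z-\alpha q\varepsilon^{3/2}\xi+O(\varepsilon^2),\\ \dot z_\lambda&=-\Gamma_\lambda\varepsilon\xi-\varepsilon^{3/2}\psi_\lambda(\xi,\zeta)+o(\varepsilon^{3/2}),\\ \dot e&=-\alpha e/\varepsilon+O(\varepsilon),\end{aligned}$$

where, with the sum taken over the activations in $R_\lambda$,

$$\psi_\lambda=\gamma_\lambda a_\lambda\sum_X\big[(\delta_X\xi-\theta\zeta/2-\theta)^+-(-\delta_X\xi+\theta\zeta/2-\theta)^+\big].$$

Put $\phi=\sqrt{\alpha\Gamma}\,\varepsilon t$ and $\bar a=\sum_\lambda a_\lambda\Gamma_\lambda/\Gamma\in(0,1]$. These equations keep the solution in the stated region for $\phi\le2\pi$. As $\varepsilon\to0$ they give, uniformly in $q$ and the initial point,

$$\xi\to\sqrt{\alpha/\Gamma}\,\sin\phi,\qquad z\to\cos\phi,\qquad \zeta\to\bar a\cos\phi.$$

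The first return to $\xi=0$ is thus transversal, and its time $T$ depends continuously on $(q,w(0),e(0))$. We have $w(T)=w(0)+O(\varepsilon^{1/2})$ and $e(T)=O(\varepsilon^2)$. Differentiating $\Gamma\xi^2/\alpha+z^2$ yields

$$1-z(T)^2=\frac{2\varepsilon^{1/2}}{\sqrt{\alpha\Gamma}}\Big[\frac{\pi\alpha q}2+\int_0^\pi\cos\phi\;(\psi_1+\psi_2)\big(\sqrt{\alpha/\Gamma}\sin\phi,\ \bar a\cos\phi\big)\,d\phi+o(1)\Big].$$

The function $\psi_1+\psi_2$ is nonincreasing in $\zeta$. By the choice of $\theta$, it is strictly decreasing in $\zeta\in[-1,1]$ when $\phi$ is near $\pi/2$. Pairing $\phi$ with $\pi-\phi$ shows that the integral is negative. Fix $q_1$ so large that the bracket is positive at $q=q_1$.

For small $\varepsilon$, each component of the map

$$(q,w(0),e(0))\mapsto\big(1-z(T)^2,\ w(0)+w(T),\ e(0)+e(T)\big)$$

has opposite signs on the corresponding pair of faces of the parameter box. By the Poincaré-Miranda theorem [12], a continuous map with this property has a zero. At this zero $q>0$, and the state at time $T$ is the negative of the initial state. The system is invariant under changing the signs of $\xi,\chi,z_1,z_2$ and exchanging $s_+$ with $s_-$. The solution is therefore nonconstant and $2T$-periodic, and Lemma 3 applies.

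**Example 3 ($D=2$).** Let $a$ be the matrix with rows $a_1=(1,0)$ and $a_2=(1,1)$. For $s>0$ take $\Omega=\Re^2$, $Q=(1+s)I$, $A_\lambda=\sqrt s\,a_\lambda$, $p=0$ and $b_\lambda=0$. With $z_\lambda=\sqrt s\,\zeta_\lambda$, system (17) is linear:

$$X=s\Big(a^T\zeta-\sum_{\text{inputs }U}H_UU\Big),\qquad \dot x=\alpha(X_1-x),\qquad \dot\zeta_\lambda=-\gamma_\lambda a_\lambda\sum_{U\in R_\lambda}U.$$

Here $H_U=I$ for the input $U_0$, and $H_U=a_\lambda^Ta_\lambda$ for an entry of $I_\lambda(X)$.

As $s\to0$, two eigenvalues tend to $-\alpha$. A Schur complement shows that the other two, divided by $s$, tend to the eigenvalues of $-\operatorname{diag}(\gamma_\lambda|R_\lambda|)\,aa^T$. These are negative, so the system is asymptotically stable for small $s$.

The trace of the system is a quadratic polynomial in $s$. Its leading coefficient comes from the activations of depth two. It is a nonempty sum of positive multiples of numbers $\operatorname{tr}(HH')$, where $H,H'\in\{I,a_1^Ta_1,a_2^Ta_2\}$. All these numbers are positive, so the system is unstable for large $s$.

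For some $s>0$ there is consequently an eigenvalue on the imaginary axis. It gives a nonconstant periodic solution or a nonzero equilibrium, and we apply Lemma 3. A nonzero equilibrium does not become a KKT point. Indeed, $x$ is interior and $y>0$, so the KKT conditions would force $ax=0$ and then $a^T\zeta=0$.

**Example 4 ($D\ge3$).** We construct a pulse that travels forever around a ring of $N$ modules. Each module is a chain of $D$ neurons. A signal advances by one neuron for each level of nesting, so the chain acts as a one-way amplifier although its weights are symmetric.

*Step 1: the data.* Let $\hat R_\lambda$ be $R_\lambda$ with every entry $x$ replaced by $X_1$, and let $n_\lambda$ be the number of replaced entries. Put $\Lambda=\alpha+\sum_\lambda\gamma_\lambda|R_\lambda|$. Let $K$ be $\Lambda/\alpha$ plus the largest number of inputs of an activation. Set $\kappa=1/(2800K)$ and $L=2D+1$. Let $\mu\in(0,\Lambda]$ be the total coefficient of the activations of depth $D$ in

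$$\Theta=\alpha X_1+\kappa\sum_\lambda\gamma_\lambda\sum_{U\in\hat R_\lambda}U.$$

A large constant $w$ is fixed in Step 3, and $w'=(28w+2)/\kappa$. The parameter $\eta>0$ tends to zero last, and $N=\lceil\eta^{-2}\rceil$.

Index the primal variables by a module $i\in\mathbb Z_N$ and a layer $j\in\{1,\dots,D\}$, and let $\Omega=[0,1]^{ND}$. Define a symmetric matrix $H$ whose nonzero off-diagonal entries are as follows.

| Pair of neurons | Entry |
|---|---|
| $(i,j-1)$ and $(i,j)$, for $1<j<D$ | $-1$ |
| $(i,D-1)$ and $(i,D)$ | $-w'$ |
| $(i,1)$ and $(i-1,D)$ | $-w$ |
| $(i,1)$ and $(i+2,D)$ | $6w$ |

The diagonal entries are $1$ in layer 1 and $M$ elsewhere. By a Schur complement, $H$ is positive definite for a large $M$ independent of $N$. Define thresholds

$$\pi_{i,1}=w\mu\eta,\qquad \pi_{i,j}=\kappa/2\quad(1<j<D),\qquad \pi_{i,D}=\kappa w'/2.$$

Take

$$Q=I+\eta^{-2}H,\qquad A_\lambda=\eta^{-1}(\kappa H)^{1/2},\qquad p=\eta^{-2}\pi,\qquad b_\lambda=A_\lambda\bar x^\lambda.$$

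The vector $\bar x^\lambda$, chosen below, is the same in every module. All data are thus invariant under rotation of the ring.

Define $\zeta^\lambda$ by $z_\lambda=A_\lambda(\gamma_\lambda n_\lambda x/\alpha-\zeta^\lambda/\kappa)$. Then (17) gives

$$\dot\zeta^\lambda=\kappa\gamma_\lambda\sum_{U\in\hat R_\lambda}(U-\bar x^\lambda),\qquad X=\mathcal P_\Omega\big(\eta^{-2}[-H(S_X+E_X)-\pi]\big).\tag{18}$$

Here $S_X$ is a combination of those inputs of $X$ that are activations. Each has weight at least $\kappa$, and the total weight is at most $2$. The remaining part is

$$E_X=k_Xx+\zeta^1+\zeta^2-\kappa\sum_\lambda|I_\lambda(X)|\,\bar x^\lambda,$$

where $|k_X-1|\le\kappa K$ if $U_0=x$, and $|k_X|\le\kappa K$ otherwise. We call the square bracket in (18) the *drive*.

*Step 2: candidate initial states.* A candidate consists of a time $\tau\in[0.9\eta,1.1\eta]$ and three vectors $J^0,J^1,J^2\in[0,2\Lambda\eta]^{ND}$ supported in the modules $|i|\le L$. These vectors are guesses for the inputs accumulated by $x,\zeta^1,\zeta^2$ while the pulse advances by one module. The numbers $d_i=(J^0+J^1+J^2)_{i,D}/(\mu\eta)$ are required to satisfy

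$$d_1\in[0.49,0.51],\qquad d_0\in[0.9,1.1],\qquad d_{-1}\in[0,1.1],\qquad d_i=0\ \text{otherwise}.$$

The candidates form a nonempty compact convex set $\mathcal K$.

Given a candidate, let $\bar J^\lambda=N^{-1}\sum_iJ_i^\lambda$, where a single subscript denotes a whole module. Put $\bar x_i^\lambda=\bar J^\lambda/(\kappa\gamma_\lambda|R_\lambda|\tau)=O(\eta^2)$. Define the initial state as the unique solution of the cyclic equations

$$x_{i-1}=e^{-\alpha\tau}x_i+J_i^0,\qquad \zeta_{i-1}^\lambda=\zeta_i^\lambda+J_i^\lambda-\bar J^\lambda,\qquad \zeta_L^\lambda=0.\tag{19}$$

Explicitly, $x_i=\sum_{a\ge0}e^{-\alpha\tau a}J^0_{i+1+a}\ge0$. Since $N\tau\to\infty$ and $\bar J^\lambda=O(\eta^3)$, each of $x,\zeta^1,\zeta^2$ has the following properties, uniformly on $\mathcal K$:

- Its entries are $O(\eta)$ and are bounded below by $-o(\eta)$.
- Its entries in module $L$ are $o(\eta)$.
- Its value in module $i-1$ exceeds that in module $i$ by the corresponding $J_i$, up to $o(\eta)$.

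In particular $x(0)\in\Omega$. We follow the solution for $0\le t\le1.2\eta$. All activations lie in $\Omega$, so on this interval $\|E_X\|_\infty\le C_1\eta$, with $C_1$ independent of $w$ and $M$.

*Step 3: one-way propagation.* We claim that, for small $\eta$:

(a) Layer $j$ vanishes in every activation of depth less than $j$.

(b) If neuron $(i,1)$ has the same value $\iota\in\{0,1\}$ in all activations of depth one, then neuron $(i,j)$ has the value $\iota$ in all activations of depth $j$.

We use induction on the depth. Let $j\ge2$, and let $X$ have depth at most $j$. Layers $j,\dots,D$ vanish in $S_X$ by induction. For $j<D$, the drive of $(i,j)$ is therefore

$$(S_X)_{i,j-1}-\kappa/2+O(\eta).$$

For $j=D$ it is $w'\big((S_X)_{i,D-1}-\kappa/2\big)$, with an error of at most $14w+O(\eta)$, and $\kappa w'/2=14w+1$. In both cases the neuron equals $0$ if $(S_X)_{i,j-1}=0$, and equals $1$ if $(S_X)_{i,j-1}\ge\kappa$. Only inputs of depth $j-1$ contribute to this entry, and such an input exists exactly when $X$ has depth $j$. This proves (a) and (b).

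Put $s=t/\eta$ and

$$c_i=\frac{(x+\zeta^1+\zeta^2)_{i,D}}{\mu\eta},\qquad \sigma_i=c_{i-1}-6c_{i+2},\qquad \theta_i=\frac{\Theta_{i,D}}\mu.$$

By (a), $\theta_i\in[0,1]$, and $x_{i,D}\le(2.71+1.2+o(1))\mu\eta\le4\mu\eta$. In an activation of depth one, the drive of $(i,1)$ divided by $w\mu\eta$ equals $\sigma_i-1$, with an error of at most

$$28\kappa K+\frac{2C_1}{w\mu}+o(1).\tag{20}$$

Here we use $D\ge3$: the entry joining layers 1 and 2 is $-1$ rather than $-w'$. Fix $w=200C_1/\mu$. Then (20) is less than $0.03$ for small $\eta$, and (b) gives

$$\frac{dc_i}{ds}=\theta_i+o(1),\qquad \theta_i=0\ \text{ if }\sigma_i\le0.95,\qquad \theta_i=1\ \text{ if }\sigma_i\ge1.05.\tag{21}$$

*Step 4: the pulse advances.* Up to $o(1)$, the initial values are

$$c_1=\dots=c_L=0,\qquad c_0=d_1,\qquad c_{-1}=d_1+d_0,\qquad c_{-2}=c_{-3}=c_{-4}\le2.71.$$

Thus $\sigma_{-2}$ and $\sigma_{-3}$ are initially negative. For $i\notin[-3,1]$ we have $c_{i-1}=c_{i+2}+o(1)$ and $c_{i+2}\ge-o(1)$, so initially $\sigma_i\le o(1)$.

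Consider the time interval before any $\sigma_i$ with $i\notin\{-1,0,1\}$ reaches $0.9$. By (21), only $c_{-1},c_0,c_1$ can change by more than $o(1)$ on it, and no $c_i$ can decrease by more than $o(1)$. Among these $\sigma_i$, only $\sigma_2\le c_1+o(1)$ can therefore grow appreciably. But $\sigma_1\le0.51+s+o(1)$, so $\theta_1=0$ for $s\le0.43$, and $c_1\le0.78$ for $s\le1.2$. The level $0.9$ is thus never reached. Hence $\theta_i\equiv0$ for $i\notin\{-1,0,1\}$.

It follows that $\sigma_0\ge1.39-o(1)$, so $\theta_0\equiv1$ and $\sigma_1=d_1+s+o(1)$. Thus $\theta_1=1$ for $s\ge0.57$. There is a unique $\tau'\in[0.93\eta,1.07\eta]$ with $\int_0^{\tau'/\eta}\theta_1\,ds=1/2$, and it depends continuously on the candidate.

We also need the other layers to stay localized. For $i\notin[-3,2]$, the properties in Step 2 show that each of $x,\zeta^1,\zeta^2$ has the same value at $(i-1,D)$ and $(i+2,D)$, up to $o(\eta)$, and that this value is at least $-o(\eta)$. This remains true on the whole interval. By the estimate (20), the entry of $-HE_X-\pi$ at $(i,1)$ is then negative for every activation $X$. In layers $j\ge2$ it is negative for all $i$. Since $H$ couples only modules at distance at most two, induction shows that an activation of depth $j$ is supported in $|i|\le2j+1\le L$.

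*Step 5: closing the orbit.* Define

$$J'^{\,0}=\alpha\int_0^{\tau'}e^{-\alpha(\tau'-t)}X_1\,dt,\qquad J'^{\,\lambda}=\kappa\gamma_\lambda\int_0^{\tau'}\sum_{U\in\hat R_\lambda}U\,dt.$$

These vectors have the required bounds and supports. By Step 4,

$$d_1'=\tfrac12+o(1),\qquad d_0'=\tau'/\eta+o(1),\qquad 0\le d_{-1}'\le1.07,$$

and all other $d_i'$ vanish. So, for small $\eta$, the map $(\tau,J)\mapsto(\tau',J')$ sends $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point.

At a fixed point, (18) and (19) say that module $i$ at time $\tau$ is in the state that module $i-1$ had at time zero. By rotation invariance the solution is $N\tau$-periodic. It is not constant, since $c_0$ increases on $[0,\tau]$. Lemma 3 turns it into a nonconvergent trajectory of (4) for a solvable, strictly convex problem.

*Proof of Theorem 1.* Sufficiency is Theorem 2. Example 1 shows that (C1) is necessary. Given (C1), Examples 2–4 cover every failure of (C2). All these counterexamples have positive definite $Q$. Given (C1) and (C2), the second part of Example 1 shows that (C3) is necessary. ∎

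## 5 Concluding Remarks

Whether a substitution network can solve every solvable convex QP problem is decided by inspection of its formula. The multiplier expressions may be iterated any number of times, with the primal state and its activation read in any order. A second primal activation always destroys convergence on some problem. Multistage primal designs of this kind therefore need a restriction on the data, and constant scaling factors cannot replace it.

Three matters lie outside the theorem. When $j\ge1$, we give a sufficient range for $\beta/\alpha$ and do not determine the largest one. We do not classify the networks that converge only for LP problems, or only for data of bounded norm. Finally, substituting different terms into the two parts of $x-Qx$ gives a larger family than the one generated by (2), and it is not treated here.

## References

1. Hu, X., Zhang, B.: Another Simple Recurrent Neural Network for Quadratic and Linear Programming. In: Advances in Neural Networks, ISNN 2009. LNCS. Springer (2009)
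2. Xia, Y.: An Extended Projection Neural Network for Constrained Optimization. Neural Computation 16, 863–883 (2004)
3. Gao, X.: A Novel Neural Network for Nonlinear Convex Programming. IEEE Trans. Neural Netw. 15, 613–621 (2004)
4. Hu, X., Zhang, B.: A New Recurrent Neural Network for Solving Convex Quadratic Programming Problems with an Application to the k-Winners-Take-All Problem. IEEE Trans. Neural Netw. 20, 654–664 (2009)
5. Hu, X., Zhang, B.: An Alternative Recurrent Neural Network for Solving Variational Inequalities and Related Optimization Problems. IEEE Trans. Syst. Man Cybern. B 39, 1640–1645 (2009)
6. Tang, Y., Qu, G., Li, N.: Semi-Global Exponential Stability of Augmented Primal-Dual Gradient Dynamics for Constrained Convex Optimization. arXiv:1903.09580 (2019)
7. Ozaslan, I.K., Patrinos, P., Jovanović, M.R.: Stability of Primal-Dual Gradient Flow Dynamics for Multi-Block Convex Optimization Problems. arXiv:2408.15969 (2024)
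8. Zames, G., Falb, P.L.: Stability Conditions for Systems with Monotone and Slope-Restricted Nonlinearities. SIAM J. Control 6, 89–108 (1968)
9. Feijer, D., Paganini, F.: Stability of Primal-Dual Gradient Dynamics and Applications to Network Optimization. Automatica 46, 1974–1981 (2010)
10. Yamashita, S., Hatanaka, T., Yamauchi, J., Fujita, M.: Passivity-Based Generalization of Primal-Dual Dynamics for Non-Strictly Convex Cost Functions. Automatica 112, 108712 (2020)
11. Orponen, P.: The Computational Power of Discrete Hopfield Nets with Hidden Units. Neural Computation 8, 403–415 (1996)
12. Kulpa, W.: The Poincaré-Miranda Theorem. Amer. Math. Monthly 104, 545–550 (1997)
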